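# Layered Multishift Coupling by Counting Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of Wilson's theorem on multishift coupling. The theorem provides a random nondecreasing function $f$ such that $f(s)-s$ is standard normal for each $s$, although $f$ takes fewer than $2+\ell/2.35$ values on any interval of length $\ell$. We view Wilson's map as a window sliding over a random set of points. One counting identity then gives both the law of $f(s)$ and the expected image size, and the constant $2.35$ comes from a one-line inequality, with no differentiation. The same identity gives Wilson's statements for unimodal and multimodal distributions. We start with a little background.

## 1. Primer on Multishift Couplers

### 1.1 Random maps with few values

A *multishift coupler* for a probability density $p$ is a random function $f:\mathbb R\to\mathbb R$ such that $f(s)-s$ has density $p$ for every fixed $s$. It is *monotone* if $f$ is nondecreasing.

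Coupling from the past (Propp and Wilson, 1996) applies the same random maps to all states of a Markov chain and waits for the trajectories to merge. Adding a common random number to every $s$ is a monotone multishift coupler, but it merges nothing. One wants a coupler that takes few values on each interval.

Throughout, $I$ is a closed interval of length $\ell>0$, and $\#f(I)$ is the number of values that $f$ takes on it.

### 1.2 Historical remarks and further reading

Green and Murdoch (1999) found a coupler for the normal distribution with $\#f(I)$ finite, though of infinite mean. Wilson (2000) introduced the layered couplers. He cuts the region under the density into horizontal layers, and turns the part left of the mode upside down so that no layer is short. Corcoran and Schneider (2003) developed a variant.

The same maps are now used in data compression, where they are analyzed as mixtures of dithered uniform quantizers. See Hegazy and Li (2022) and the survey by Flamich and Gündüz (2026). Wilson's bound reappears as Proposition 2 of Hegazy, Leluc, Li and Dieuleveut (2024).

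The map used below for the normal distribution is Wilson's, apart from its values at the jumps. What this article simplifies is the proof, and its tools are classical. Identity (1) is the usual unfolding of a lattice sum, as in Blichfeldt (1914). Selecting the single point of a random grid inside a moving window is also used by Kalai and Vempala (2005). Poisson points under the graphs of densities play a similar role in Angel and Spinka (2019). Inequality (2) also follows from the concavity of $\log\cosh\sqrt u$, familiar from Jaakkola and Jordan (2000).

## 2. Multishift Coupling by Counting

### 2.1 Introduction

**Theorem 2.1** (Wilson, 2000). *The normal distribution with mean $0$ and variance $\sigma^2$ has a monotone multishift coupler $f$, specified by three real parameters, such that every realization satisfies*
$$
\#f(I)\le\left\lceil 1+\frac{\ell}{2\sigma\sqrt{\log 4}}\right\rceil<2+\frac{\ell}{2.35\,\sigma}
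$$
*for every $I$. Moreover,*
$$
E[\#f(I)]=1+\frac{\ell}{\sqrt{2\pi}\,\sigma}.
$$

The whole proof is in §2.3 and §2.4. Other distributions are treated in §3.

### 2.2 Comparison of proofs

| Step | Wilson (2000) | This article |
|---|---|---|
| law of $f(s)$ | treat a rectangle by fractional parts, then condition on the layer and mix | identity (1) |
| expected image size | find the conditional mean, the size-biased law of the layer, and the mean reciprocal width | identity (1) |
| shortest layer | examine the endpoints, differentiate, and show that the critical point is unique | display (3) |
| several modes | reflect the region at every turning point | formula (4) |

The shortest-layer step in Wilson's article also needs more than is written there. He concludes that $y^2\log y=(1-y)^2\log(1-y)$ has only one root in $(0,1)$ because $y^2$ and $\log y$ both increase. Their product is not monotone, however: it has a minimum at $e^{-1/2}$. The conclusion is true, and can be recovered by a further monotonicity argument for $y\log y/(1-y)$. Our proof avoids this equation altogether. (The comparison is with Wilson's argument; we have not examined the appendix in which Hegazy et al. prove their restatement.)

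### 2.3 The counting identity

A *layering* of a probability density $p$ is a family of nonempty bounded intervals $J_y=[L(y),R(y))$, indexed measurably by a $\sigma$-finite measure space $(H,\nu)$, such that
$$
\nu\{y:x\in J_y\}=p(x)\qquad\text{for almost every }x.
$$
We call the measure $dx\,\nu(dy)$ on $\mathbb R\times H$ *area*. The *window* $D=\{(x,y):x\in J_y\}$ has area $1$. Write $D+s$ for its translate by $s$ in the first coordinate, and $D+I$ for the union of these translates over $s\in I$.

> **Random variables:**
> $(X,Y):=$ a point of $D$ chosen according to area
> $W:=|J_Y|$
> $\Pi:=\{(X+kW,\,Y):k\in\mathbb Z\}$
>
> **Mapping:**
> $f(s):=$ the first coordinate of the point of $\Pi$ in $D+s$

There is exactly one such point, since $s+J_Y$ is a half-open interval of length $W$. Explicitly,
$$
f(s)=X+W\left\lceil \frac{s+L(Y)-X}{W}\right\rceil .
$$
Thus $f$ is nondecreasing and is specified by the three numbers $X$, $W$ and $L(Y)$.

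**Claim 2.2.** *The function $f$ is a multishift coupler for $p$, with*
$$
\#f(I)\le\lceil 1+\ell/W\rceil\qquad\text{and}\qquad E[\#f(I)]=1+\ell\,\nu(H).
$$

*Proof.* The translates $J_y+k|J_y|$ tile the line. Hence for every measurable $B\subseteq\mathbb R\times H$,
$$
E[\#(\Pi\cap B)]=\int_H\sum_{k\in\mathbb Z}\int_{J_y}\mathbf 1_B\bigl(x+k|J_y|,\,y\bigr)\,dx\,\nu(dy)=\operatorname{area}(B).\tag{1}
$$
For a Borel set $A$, take $B=(D+s)\cap(A\times H)$. Then (1) reads
$$
\Pr[f(s)\in A]=\int_A p(x-s)\,dx.
$$

Next take $B=D+I$, so that $\#(\Pi\cap B)=\#f(I)$. This set is obtained from a translate of $D$ by lengthening each half-open layer by $\ell$. Its area is therefore $1+\ell\,\nu(H)$, and it contains at most $\lceil (W+\ell)/W\rceil$ points of $\Pi$. ∎

### 2.4 Normal distribution

*Proof of Theorem 2.1.* By scaling we may take $\sigma=1$. Give $H=(0,1)$ the measure $dy/\sqrt{2\pi}$, and let $J_y=[-a,b)$, where $a,b>0$ are defined by
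$$
e^{-a^2/2}=1-y,\qquad e^{-b^2/2}=y.
$$
A point $x\ge0$ lies in $J_y$ exactly when $y<e^{-x^2/2}$, and a point $x<0$ exactly when $1-y\le e^{-x^2/2}$. So this is a layering of the normal density, with $\nu(H)=1/\sqrt{2\pi}$. By Claim 2.2, it remains to show that $a+b\ge2\sqrt{\log4}=2.3548\ldots$

Euler's product is $\cosh z=\prod_{k\ge1}(1+c_kz^2)$, with $c_k=4/((2k-1)\pi)^2$. For $|t|\le1$, Bernoulli's inequality gives $1+c_kt^2z^2\ge(1+c_kz^2)^{t^2}$. Therefore
$$
\cosh(t\log4)\ge(\cosh\log4)^{t^2}=(17/8)^{t^2}\ge2^{t^2}.\tag{2}
$$
Write $a=(m-d)\sqrt{\log4}$ and $b=(m+d)\sqrt{\log4}$, so that $|d|<m$. If $m<1$, then (2) with $t=md$ gives the contradiction
$$
1=2^{-(m-d)^2}+2^{-(m+d)^2}=2^{1-m^2-d^2}\cosh(md\log4)\ge2^{(1-m^2)(1-d^2)}>1.\tag{3}
$$
Hence $m\ge1$, as required. ∎

*Remark:* No monotone coupler allows a constant $w$ larger than $2\sqrt{\log 4}$ in the bound $\lceil1+\ell/w\rceil$. Indeed, if $f$ takes at most two values on $[-w/2,w/2]$, then $f(0)$ equals $f(-w/2)$ or $f(w/2)$. The density of $f(0)$ is then at most the sum of the other two densities. At the origin this says $1\le2e^{-w^2/8}$, or $w\le2\sqrt{\log4}$.

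## 3. Other Distributions

### 3.1 Statement

Wilson's results for other densities follow from other choices of layers. We state them with explicit regularity hypotheses.

A density of bounded variation is taken to be right-continuous, and $h$ denotes half its total variation. For a bounded unimodal density, $h=\sup p$. For a continuous piecewise monotone density, $h$ is the sum of the heights of the peaks minus the sum of the heights of the valleys, which is Wilson's expression.

**Theorem 3.1.** *Let $p$ be a probability density.*

(a) *If $p$ has bounded variation, it has a monotone multishift coupler with $E[\#f(I)]=1+\ell h$. No monotone coupler has smaller expected image size, and no coupler has a smaller expected number of changes of value on $I$.*

(b) *If $p$ is bounded and unimodal, with mass on both sides of a mode, then the coupler in (a) satisfies $\#f(I)\le\lceil1+\ell/\varepsilon\rceil$ for some constant $\varepsilon>0$.*

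(c) *If $p$ is continuous almost everywhere, it has a monotone multishift coupler whose image is an arithmetic progression. For unimodal $p$, this coupler has expected image size $1+\ell\operatorname{ess\,sup}p$ and maximizes $\Pr[f(s)=f(s')]$ for every pair $s,s'$.*

All these couplers have the three-parameter form of §2.3.

### 3.2 Unimodal and multimodal distributions

Suppose that $p$ has bounded variation. Being integrable, it tends to $0$ at $\pm\infty$. Its Jordan decomposition is therefore $p=F-G$, where $F$ and $G$ are right-continuous, nondecreasing, and both run from $0$ to $h$. For $0<y<h$ set
$$
J_y=\{x:G(x)<y\le F(x)\}.\tag{4}
$$
This is the difference of the half-lines $\{F\ge y\}=[L(y),\infty)$ and $\{G\ge y\}=[R(y),\infty)$. Discard the $y$ for which it is empty, and let $\nu$ be Lebesgue measure on the rest. The layers containing $x$ have measure $F(x)-G(x)=p(x)$. Claim 2.2 now gives a monotone coupler with $E[\#f(I)]\le1+\ell h$. Equality is shown in §3.3.

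*Proof of (b).* Put the mode at $0$. Then $(F,G)=(p,0)$ on $(-\infty,0)$ and $(F,G)=(h,h-p)$ on $[0,\infty)$, so $L(y)\le0\le R(y)$.

Both one-sided limits of $p$ at $0$ are positive, and the larger is $h$. So for some $\varepsilon>0$ we have $p(-\varepsilon)+p(\varepsilon)\ge h$, that is, $G(\varepsilon)\le F(-\varepsilon)$. If $y\le F(-\varepsilon)$, then $L(y)\le-\varepsilon$. Otherwise $y>G(\varepsilon)$, and $R(y)>\varepsilon$. In both cases $|J_y|\ge\varepsilon$. ∎

### 3.3 Expected image size

*Proof of (a).* Let $g$ be any multishift coupler for $p$. Its *number of changes* on $I$ is the supremum of $\#\{j:g(s_j)\ne g(s_{j-1})\}$ over finite increasing sequences in $I$. For monotone $g$ this equals $\#g(I)-1$. In view of §3.2, it suffices to show that its mean is at least $\ell h$.

Divide $I$ into $n$ steps of length $\delta=\ell/n$, and let $p_\delta(x)=\delta^{-1}\int_x^{x+\delta}p$. By the coupling inequality, the values of $g$ at the two ends of a step differ with probability at least
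$$
\frac12\int|p(x+\delta)-p(x)|\,dx=\frac\delta2\,V(p_\delta),
$$
where $V$ denotes the total variation of a function. The expected number of changes is thus at least $\ell\,V(p_\delta)/2$. As $n\to\infty$, right-continuity gives $p_\delta\to p$ pointwise, so $\liminf V(p_\delta)\ge V(p)=2h$. ∎

### 3.4 Unreflected layers and maximal coupling

*Proof of (c).* Replace $p$ by its lower semicontinuous envelope, which agrees with it almost everywhere. For $t>0$ the set $\{p>t\}$ is open and has finite measure, so its components are bounded intervals. Use these as the layers, each with its left endpoint added.

To index them, enumerate the rationals and label a component by $(t,q)$, where $q$ is the first rational in it. Let $\nu$ be Lebesgue measure in $t$ times counting measure in $q$. The endpoints of the component containing a given $q$ are monotone in $t$, which gives measurability. The components containing $x$ have measure $p(x)$, and the added endpoints have area zero. So Claim 2.2 applies, and the image of $f$ is $X+W\mathbb Z$.

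If $p$ is unimodal, there is one layer for each $0<t<\sup p$. Hence $\nu(H)=\sup p$, and up to a null set $D$ is the region under the graph of $p$. Identity (1) with $B=(D+s)\cap(D+s')$ gives
$$
\Pr[f(s)=f(s')]=\int\min\{p(x-s),\,p(x-s')\}\,dx,
$$
which is the largest value allowed by the coupling inequality. ∎

*Remark:* Part (c) includes the almost everywhere differentiable densities that Wilson considers. Some regularity is necessary. Let $p$ be uniform on a compact nowhere dense set $K$ of positive measure. Almost surely $f(s)-s\in K$ for all rational $s$, so $f$ is constant on no interval. If $f$ is monotone, it is then injective.

### 3.5 Coupling *ex post facto*

Some perfect sampling algorithms supply a value $X_0$, with $X_0-s_0$ of density $p$, and require the rest of the map given that $f(s_0)=X_0$.

By (1), the point of $\Pi$ in $D+s_0$ is distributed there according to area. That point determines $\Pi$, so $\Pi+s_0$ has the same law as $\Pi$. It therefore suffices to set $X=X_0-s_0$, draw $Y$ from $\nu$ normalized on $\{y:X\in J_y\}$, and use $\Pi+s_0$ in place of $\Pi$.
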